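# Mixed Invariant Inputs: A Sharp Qubit Threshold for Parameter-Preserving Orbit-Space Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry lets a quantum generative model work on a register far smaller than its sample space. Zhang, Recchia, Lu and Chen showed that an equivariant circuit with a pure invariant input can be reproduced on $\log_2K$ qubits without new parameters, where $K$ is the number of orbits. We determine how far this extends to mixed invariant inputs, counting rotation angles that are each used once and allowing arbitrary fixed gates.

For the exchangeable simplex grid of resolution $N\to\infty$ in $D\ge N$ variables, there is a sharp threshold at $\frac{3\zeta(3)^{1/3}}{2\ln 2}N^{2/3}$ qubits, which is of order $(\log K)^{4/3}$. Any constant factor above it, no new angle is needed. Any constant factor below it, exact reproduction of a circuit with $O(N^{2/3})$ angles can require $K^{0.707}$ angles, even if the input is just a random point of one orbit. With $O(\log K)$ qubits, some circuits require $K^{1-o(1)}$ angles even at total variation error $0.99$.

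We also give a qubit–angle trade-off for every finite group. For every $D\ge2$, exact reproduction of a two-angle circuit on the pure orbit register can require $\Omega(\log K)$ angles.

## 1 Introduction

Generative models of multivariate extremes must represent distributions on very large grids. When the variables are exchangeable, such a distribution is determined by its masses on the $K$ orbits of the grid. The Q-Edge framework of Zhang et al. (2026) therefore trains an unconstrained circuit on $\log_2K$ qubits.

Their orbit-space dominance theorem (their Theorem 5) justifies this design. It says that any equivariant circuit on the full grid can be replaced by an orbit-space circuit with no more parameters, provided that its input is a *pure* invariant state.

Purity is not needed to produce exchangeable samples. One can start an equivariant circuit at any grid point and apply a random permutation to the sample. This is equivalent to using the uniform mixture on one orbit as the input, and it avoids preparing a superposition over that orbit. *Does the orbit register still suffice when the invariant input is mixed?*

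We show that it does not, if the number of rotation angles is to stay comparable. The required register is governed by the orbits on *pairs* of grid points. For $D\ge N$, single orbits correspond to partitions of $N$, of which there are $e^{\Theta(N^{1/2})}$. Orbits on pairs correspond to partitions of the vector $(N,N)$, of which there are $e^{\Theta(N^{2/3})}$. Asymptotically, half the binary logarithm of the second number is both necessary and sufficient as a qubit count.

### 1.1 Related literature

Three lines of earlier work bear on this question.

#### 1.1.1 How far does symmetry reduce a mixed state?

An invariant state lives on the multiplicity spaces of the group representation. This standard fact underlies noiseless subsystems (Knill et al., 2000), communication without a reference frame (Bartlett et al., 2007) and the simulation of symmetric circuits (Anschuetz et al., 2023). Our upper bounds use it.

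Koashi and Imoto (2001) and Bluhm et al. (2018) prove limits on the compression of mixed states. Their compression and recovery maps must preserve prescribed states or measurements. A replacement circuit has more freedom: it may use unrelated gates and more angles, and it may choose the angles afresh for each target.

#### 1.1.2 Do hidden variables enlarge a Born machine?

Glasser et al. (2019) separate locally purified tensor networks from Born machines. Loconte et al. (2025) separate sums of squared circuits from single squares. These results concern the size needed to represent one distribution. Here any single distribution is free, and the cost lies in reaching a whole family with one circuit.

#### 1.1.3 What can counting arguments exclude?

Lower bounds by counting go back to Shannon (1949) and, for quantum circuits, to Knill (1995). Covering estimates for parameterized circuits appear in Du et al. (2022), Caro et al. (2022) and Zhang et al. (2026). The last of these shows that few angles cannot reach all distributions. We use the same tools against families that have very few angles themselves.

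We also borrow the translation method of Ruby and Fischer (1965) and the random-partition method of Fristedt (1993). The leading asymptotics of vector partitions are due to Auluck (1953).

#### 1.1.4 An answer through multiplicity spaces

Our contribution is the set of lower bounds and the threshold they establish. A large multiplicity space can store a table of distributions that a few angles address. We show that the simplex grid has an irreducible representation of nearly maximal multiplicity that also occurs in very many orbits. The table is then too large for a narrower circuit to store, and each entry is too long to be supplied through a few angles.

### 1.2 Structure of the Paper

Section 2 defines the model and states the trade-off for general groups. Section 3 treats the exchangeable grid, and Section 4 discusses limitations. The proofs are in Appendices A–D.

## 2 A Compression Principle for Invariant Inputs

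### 2.1 The Circuit Model

Some restriction on how parameters enter is necessary. Otherwise the states $\sum_j\sqrt{q_\theta(j)}\,|j\rangle$ would reproduce any family $q_\theta$. We use the gates for which Zhang et al. prove their representation barrier.

**Definition 1 (Machine).** A *machine* of width $d$, with $p$ angles and $K$ outcomes, consists of the following operators on $\mathbb C^d$: a density matrix $\rho$, unitaries $C_0,\dots,C_p$, Hermitian involutions $A_1,\dots,A_p$ and a POVM $(E_1,\dots,E_K)$. Its outputs are
$$
q_\theta(j)=\operatorname{tr}\big(E_jU(\theta)\rho\,U(\theta)^\dagger\big),\qquad
U(\theta)=C_pe^{-i\theta_pA_p/2}\cdots C_1e^{-i\theta_1A_1/2}C_0 .
$$
It is *on $n$ qubits* if $d\le2^n$. An *orbit machine* has width $K$, a pure input and a computational-basis measurement.

Unused dimensions and idle angles can always be added to a machine.

Let a finite group $G$ act on a finite set $Q$ with orbits $O_1,\dots,O_K$.

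**Definition 2 (Equivariant machine).** A machine on $\mathbb C^Q$ is *equivariant* if $\rho$, the $C_l$ and the $A_l$ commute with $G$, and $E_j$ is the projector onto $\mathbb C^{O_j}$.

Its Born distribution on $Q$ is obtained by spreading $q_\theta(j)$ evenly over $O_j$. This lift preserves the total variation distance $\mathrm{TV}$.

**Definition 3 (Reproduction).** One machine *$\varepsilon$-reproduces* another if every output of the second is within $\mathrm{TV}$ distance $\varepsilon$ of some output of the first. For $\varepsilon=0$ we say that it *reproduces* the other.

### 2.2 The Multiplicity-Space Representation

Decompose each orbit into irreducible representations:
$$
\mathbb C^{O_j}=\bigoplus_\lambda V_\lambda\otimes\mathcal M_{\lambda j},\qquad
\mathcal M_\lambda=\bigoplus_j\mathcal M_{\lambda j}.
$$
Write $m_{\lambda j}=\dim\mathcal M_{\lambda j}$ and $m_\lambda=\dim\mathcal M_\lambda$. We say that $\lambda$ *occurs* in $O_j$ if $m_{\lambda j}>0$.

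By Schur's lemma, the operators commuting with $G$ are exactly those of the form $\bigoplus_\lambda I\otimes X_\lambda$. An equivariant machine is therefore a mixture, with fixed weights, of machines on the blocks $\mathcal M_\lambda$. These machines share their angles and measure the index $j$. Their inputs and gates are otherwise arbitrary.

The commuting operators also have a basis indexed by the orbits on pairs, so
$$
R:=|(Q\times Q)/G|=\sum_\lambda m_\lambda^2. \tag{1}
$$

An invariant vector lies in the trivial block, where $m_{\lambda j}=1$ for every $j$. That block is an orbit machine, which gives the dominance theorem of Zhang et al. in this model. A mixed input can occupy the other blocks.

### 2.3 The Width–Angle Trade-off

Let $\nu$ be the number of irreducible representations that occur in $Q$. Call $\lambda$ *$h$-large* if $m_\lambda>h$ and $\lambda$ occurs in at least two orbits. Let $\kappa(h)$ be the number of orbits in which some $h$-large representation occurs.

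**Theorem 1 (Width–angle trade-off).** *For every finite group action and all integers $h,d\ge1$:*

1. *Every equivariant machine with $p$ angles is reproduced by a machine of width at most $\nu h+K+1$ with at most $p+\kappa(h)$ angles.*
2. *There is an equivariant machine with at most $2\log_2(8Kd)$ angles such that every machine of width $d$ reproducing it has at least $\frac12\kappa(8K^2d)$ angles.*

The proof is in Appendix A. The same quantity $\kappa$ appears in both bounds, at registers that differ by $O(\log(K\nu))$ qubits.

## 3 Results for the Exchangeable Grid

Let $G=S_D$ permute the coordinates of
$$
\mathcal X_N=\Big\{x\in\mathbb Z_{\ge0}^D:\ \sum_ux_u=N\Big\}.
$$
We take $Q$ to be $\mathcal X_N$ or any augmented grid of Zhang et al. An augmented grid adds complete orbits of points $x+\frac mD\mathbf 1$, where $x\in\mathcal X_{N-m}$ and $1\le m<D$.

In Sections 3.1 and 3.2, fix any sequence of such grids with $D=D(N)\ge N$, and put
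$$
n^*=n^*(N)=\frac{3\,\zeta(3)^{1/3}}{2\ln2}\,N^{2/3}\approx2.301\,N^{2/3}.
$$
Here $\log K=\Theta(\sqrt N)$, so $n^*=\Theta((\log K)^{4/3})$.

### 3.1 How Many Qubits Preserve the Number of Angles?

**Theorem 2 (Sharp threshold).** *Fix $\gamma>0$, and let $D\ge N$.*

1. *If $\gamma>1$, then for all large $N$ every equivariant machine is reproduced by a machine on $\gamma n^*$ qubits with the same number of angles.*
2. *If $\gamma<1$, fix $0<\alpha<\sqrt{1-\gamma^{3/2}/2}$. For all large $N$ there is an equivariant machine with $O(N^{2/3})$ angles such that every machine on $\gamma n^*$ qubits reproducing it has at least $K^\alpha$ angles. Its input is the uniform mixture on one orbit.*

The proof is in Appendix B. The value $\alpha=0.707$ is allowed for every $\gamma<1$. The worst-case overhead therefore jumps at the threshold from zero to a fixed power of $K$.

For registers of $O(\log K)$ qubits, every $\alpha<1$ is allowed. This exponent is optimal, since an orbit machine with $K-1$ angles reaches all distributions (Lemma 1).

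### 3.2 Does the Threshold Survive a Constant Error?

The construction behind Theorem 2 stores information in very small probabilities. A different construction gives bounds at constant error.

**Theorem 3 (Constant error).** *Let $D\ge N$.*

1. *Fix $\varepsilon<1$, $0<\gamma<\frac12$ and $0<\alpha<\sqrt{1-(2\gamma)^{3/2}}$. For all large $N$ there is an equivariant machine with $O(N^{2/3})$ angles such that every machine on $\gamma n^*$ qubits that $\varepsilon$-reproduces it has at least $K^\alpha$ angles.*
2. *For every $0<\gamma<1$ there is $\varepsilon>0$ with the following property. For every $C\ge1$ and infinitely many $N$, some equivariant machine with $p\ge1$ angles is not $\varepsilon$-reproduced by any machine on $\gamma n^*$ qubits with at most $(Np)^C$ angles.*

The proof is in Appendix C. By part 1, order $(\log K)^{4/3}$ qubits are needed to avoid a blow-up even at error $0.99$. By part 2, no smaller constant in $n^*$ works, even with a polynomial overhead in angles and a sufficiently small constant error.

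### 3.3 Does Dominance Fail in Fixed Dimension?

Most experiments of Zhang et al. have $D=3$. The purity assumption is needed there too, as soon as the circuit has two angles.

**Theorem 4 (One angle versus two).** *Let $D\ge2$, and let $Q$ be any of the grids above with $K\ge7$ orbits.*

1. *Every equivariant machine with one angle is reproduced by an orbit machine with one angle.*
2. *There is an equivariant machine with two angles such that every orbit machine reproducing it has at least $\log_3(\sqrt{K-3}-1)$ angles.*

The proof is in Appendix D.

## 4 Discussion

The orbit count measures the dimension of the set of exchangeable distributions. With a mixed input, an equivariant circuit can use a much larger memory, whose size is set by the orbits on pairs. For $D\ge N$, symmetry still gives a register that is independent of $D$. The optimal size of a register preserving the number of angles grows from order $N^{1/2}$ to order $N^{2/3}$ qubits.

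The results have several limitations:

- They are asymptotic worst-case statements, and they do not affect the experiments of Zhang et al.
- As in their dominance theorem, fixed gates are free. Ours are generic and may be expensive to compile.
- At constant error and between $n^*/2$ and $n^*$ qubits, we prove only a superpolynomial overhead, and only for infinitely many $N$.
- We do not determine the optimal exponent in Theorem 2 for fixed $\gamma\in(0,1)$, or the true order in Theorem 4.

# Appendix

## A The Trade-off for General Groups

### A.1 The Upper Bound

**Lemma 1 (Universal chain).** *Some orbit machine with $k$ outcomes and $k-1$ angles reaches every distribution.*

*Proof.* Start from $e_1$. Let $A_l$ exchange $e_l$ and $e_{l+1}$ and fix the other basis vectors. Gate $l$ moves the fraction $\sin^2(\theta_l/2)$ of the mass at $l$ to $l+1$, and it leaves all other masses unchanged. ∎

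*Proof of Theorem 1(1).* Divide the blocks into three classes. The total weight of each class does not depend on $\theta$.

- Keep the blocks with $m_\lambda\le h$. Their total width is at most $\nu h$.
- The remaining blocks that occur in only one orbit give a constant output. One dimension with a scalar POVM reproduces it.
- The $h$-large blocks give a distribution supported on $\kappa(h)\le K$ orbits. Reproduce it by Lemma 1, using new angles.

Take the direct sum of these machines, with the block-diagonal input given by the three weights. Extend all fixed gates and generators by the identity. ∎

### A.2 The Lower Bound

**Proposition 1 (Exact lookup).** *Let $2^w\ge4Kd$. Let $\Lambda$ be a set of irreducible representations, each assigned a home orbit $o(\lambda)$ with $m_{\lambda,o(\lambda)}\ge2^w$. For $0\le i<k$, suppose that $\lambda_i\in\Lambda$ occurs in orbit $j_i$, and that the vectors*
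$$
v_i=e_{j_i}-e_{o(\lambda_i)}\in\mathbb R^K
$$
*are linearly independent. Then some equivariant machine with $2w$ angles is not reproduced by any machine of width $d$ with fewer than $k$ angles.*

*Suppose also that every $\lambda\in\Lambda$ occurs in an orbit $O_*$ distinct from the home orbits and from the $j_i$. Then the input can be the uniform mixture on $O_*$.*

*Proof.* **Step 1: The circuit.** On $w$ qubits consider the state
$$
\psi=\Big(\bigotimes_le^{-i\theta_lX/2}\Big)\,W\,\Big(\bigotimes_le^{-i\theta'_lX/2}\Big)|0\rangle ,
$$
where the unitary $W$ will be chosen later. Label the basis states by the integers $0\le z<2^w$.

For each $\lambda\in\Lambda$, embed this register isometrically in $\mathcal M_\lambda$. Send $|i\rangle$ into $\mathcal M_{\lambda j_i}$ whenever $\lambda_i=\lambda$, and send all other basis states into $\mathcal M_{\lambda,o(\lambda)}$. This is possible because, by independence, the orbits $j_i$ belonging to one $\lambda$ are distinct and differ from its home.

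Run the circuit in all these blocks with shared angles and positive weights $\omega_\lambda$. Extend fixed gates and generators by the identity. The output is
$$
q=q^0+\sum_{i<k}\omega_{\lambda_i}|\psi_i|^2\,v_i, \tag{2}
$$
where $q^0$ does not depend on $W$ or the angles. Hence a fixed affine map $\pi:\mathbb R^K\to\mathbb R^k$ recovers $(|\psi_i|^2)_{i<k}$ from $q$.

Now consider the uniform mixture on $O_*$. Its component in block $\lambda$ is $\dim V_\lambda/|O_*|$ times the projector onto $\mathcal M_{\lambda*}$. For each $\lambda\in\Lambda$, let $C_0$ exchange one unit vector of $\mathcal M_{\lambda*}$ with the embedded $|0\rangle$. The rest of the state stays in $O_*$. So (2) holds for this input with $\omega_\lambda=\dim V_\lambda/|O_*|$.

**Step 2: The table.** Put $h=2^{w-1}$, and let $k_0\in[k,2k)$ be a power of two. Since $k<K$, we have $k_0<2K\le h$.

Angles in $\{0,\pi\}$ implement bit flips, up to a phase. Let the first layer prepare $|b\rangle$ with $b<h$. Let the second layer flip the bits of $a$, where $a<h$ is a multiple of $k_0$. Then
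$$
|\psi_i|^2=|W_{a+i,\,b}|^2\qquad(0\le i<k).
$$
There are $T=h^2/k_0>2Kd^2$ such settings. They read disjoint sets of entries of the upper-left $h\times h$ corner of $W$.

Any $h\times h$ matrix with entries in $[0,1/h]$ is a contraction, and hence is the corner of a unitary of size $2h$. By choosing $W$, we can therefore make the $T$ vectors $\pi(q)$ form any point of the cube $[0,h^{-2}]^{Tk}$.

**Step 3: The dimension count.** Consider a machine of width $d$ with $k-1$ angles. Absorb its fixed gates into its generators and its POVM. It is then specified by $(k-1)+K+1\le2K$ Hermitian matrices.

The images under $\pi$ of any $T$ of its outputs are given by one smooth function of these matrices and of $T$ angle vectors. The number of real arguments is at most
$$
2Kd^2+T(k-1)<Tk .
$$
The range of this function is therefore a null set in $\mathbb R^{Tk}$. Choose $W$ to give a point of the cube outside it. ∎

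*Proof of Theorem 1(2).* Choose $w$ with $4Kd\le2^w<8Kd$. Each $8K^2d$-large $\lambda$ has multiplicity above $8Kd$ in some orbit, which we take as its home. Join this home by an edge to every other orbit in which $\lambda$ occurs.

The resulting graph has $\kappa=\kappa(8K^2d)$ vertices, none of them isolated. A spanning forest thus has at least $\kappa/2$ edges, and its edge vectors are linearly independent. Label each edge by a representation that produced it, and apply Proposition 1. ∎

## B Multiplicities on the Simplex Grid

### B.1 Setup and Notation

Assume $D\ge N$. Let $P(N)$ be the number of partitions of $N$. The Hardy–Ramanujan formula gives $\ln P(N)\sim\pi\sqrt{2N/3}$.

As an $S_D$-set, $Q$ contains $\mathcal X_N$ and embeds in $\mathcal X_0\sqcup\dots\sqcup\mathcal X_N$. Hence $P(N)\le K\le(N+1)P(N)$, and for fixed $c>0$,
$$
P(cN+o(N))=K^{\sqrt c+o(1)}. \tag{3}
$$

The irreducible representations of $S_D$ are indexed by partitions $\lambda$ of $D$. We use three classical facts (Fulton, 1997; Greene, 1974).

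- **Young's rule.** Let $\mu$ list how often each value appears in $x$. The multiplicity of $\lambda$ in the orbit of $x$ is the number of semistandard tableaux of shape $\lambda$ and content $\mu$. It does not depend on the order of $\mu$, and it is positive exactly when $\lambda$ dominates the sorted $\mu$.
- **The RSK correspondence.** Nonnegative integer matrices with margins $\mu,\mu'$ are in bijection with pairs of semistandard tableaux of a common shape $\lambda$ and contents $\mu,\mu'$.
- **Greene's theorem.** For that shape, $\lambda_1+\dots+\lambda_k$ is the largest sum of matrix entries over a union of $k$ chains in the product order.

A point of $\mathcal X_{N'}$ with $N'\le N$ has at least $D-N$ zeros. So every $\lambda$ that occurs has $\lambda_1\ge D-N$, and
$$
\nu\le(N+1)P(N)=2^{o(n^*)}. \tag{4}
$$

Put $b(\lambda)=\sum_i(i-1)\lambda_i$. The vector in which the value $i-1$ appears $\lambda_i$ times shows that $\lambda$ occurs in $\mathcal X_{b(\lambda)}$.

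**Lemma 2 (Padding).** *Let $N_0\le N\le D$. If $\lambda$ has multiplicity at least $h$ in one orbit of $\mathcal X_{N_0}$, then it has multiplicity at least $h$ in each of $P(N-N_0)$ orbits of $\mathcal X_N$.*

*Proof.* Let $x$ be the weakly decreasing representative of the given orbit. Let $y$ range over the $P(N-N_0)$ weakly decreasing points of $\mathcal X_{N-N_0}$. The points $x+y$ are weakly decreasing and distinct, so they lie in distinct orbits.

If two coordinates of $x+y$ are equal, so are the corresponding coordinates of $x$. Thus $g(x+y)\mapsto gx$ is a well-defined equivariant surjection between the orbits. Pulling back functions embeds the representation on the orbit of $x$ into that on the orbit of $x+y$. ∎

### B.2 Counting Orbits on Pairs

The orbit of a pair $(x,y)$ is determined by the array
$$
a_{ij}=\#\{u:x_u=i,\ y_u=j\},\qquad(i,j)\ne(0,0).
$$
Define
$$
X=\sum i\,a_{ij},\quad Y=\sum j\,a_{ij},\quad B=\sum\min(i,j)\,a_{ij},\quad L=\sum a_{ij}.
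$$

Let $M\to\infty$ and $t=(\zeta(3)/M)^{1/3}$. Give each finitely supported array the probability $e^{-t(X+Y)}/Z$. The entries are then independent geometric variables with means $1/(e^{t(i+j)}-1)$. A Riemann sum gives
$$
\ln Z=-\sum_{r\ge1}(r+1)\ln(1-e^{-tr})\sim\zeta(3)\,t^{-2}.
$$
Consequently
$$
Ze^{2tM}=\exp\big((3\zeta(3)^{1/3}+o(1))M^{2/3}\big)=2^{(2+o(1))n^*(M)}. \tag{5}
$$

On the line $i+j=r$, the values of $i$ sum to $r(r+1)/2$, and the values of $\min(i,j)$ sum to $\lfloor r^2/4\rfloor$. Since $\int_0^\infty u^2(e^u-1)^{-1}du=2\zeta(3)$, we obtain
$$
\mathbb EX=\mathbb EY\sim M,\qquad\mathbb EB\sim M/2,\qquad\mathbb EL=O(M^{2/3}).
$$
The variances of $X$, $Y$ and $B$ are each at most
$$
\sum_{r\ge1}\frac{(r+1)r^2e^{tr}}{(e^{tr}-1)^2}=O(t^{-4})=O(M^{4/3}).
$$
By the inequalities of Chebyshev and Markov, with probability tending to one,
$$
X,Y=M+o(M),\qquad B=M/2+o(M),\qquad L=o(M). \tag{6}
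$$

**Lemma 3 (A large representation of low degree).** *Fix $0<\beta<1$. As $N\to\infty$, uniformly in $D\ge N$, there is $\lambda$ that has multiplicity at least $2^{(\beta-o(1))n^*(N)}$ in some orbit of $\mathcal X_N$ and satisfies*
$$
b(\lambda)\le\big(\tfrac12\beta^{3/2}+o(1)\big)N .
$$

*Proof.* **Step 1: Many pairs with small overlap.** Take $M=\beta^{3/2}N$. By (5), each array satisfying (6) has probability $2^{-(2\beta+o(1))n^*}$. So there are at least $2^{(2\beta-o(1))n^*}$ such arrays.

For large $N$ they satisfy $X,Y<N$ and $L+2\le D$. Add one to $a_{N-X,0}$ and to $a_{0,N-Y}$, and choose $a_{00}$ to make the total equal to $D$. This map is at most $N^2$-to-one and preserves $B$. We obtain at least $2^{(2\beta-o(1))n^*}$ orbits on $\mathcal X_N\times\mathcal X_N$ with $B\le M/2+o(N)$.

**Step 2: Small overlap forces small $b(\lambda)$.** Apply RSK to $(a_{ij})_{0\le i,j\le N}$ with the column order reversed, and let $\lambda$ be the shape.

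In this order each set $\{(i,j):\min(i,j)=r\}$ is a chain. It runs from $(r,N)$ through $(r,r)$ to $(N,r)$. Greene's theorem gives
$$
\lambda_1+\dots+\lambda_k\ge\sum_{\min(i,j)<k}a_{ij}.
$$
Therefore
$$
b(\lambda)=\sum_{k\ge1}(D-\lambda_1-\dots-\lambda_k)\le\sum_{k\ge1}\ \sum_{\min(i,j)\ge k}a_{ij}=B .
$$

**Step 3: Pigeonhole.** Sort the arrays of Step 1 by the orbit $j$ of $x$, the orbit $j'$ of $y$ and the shape $\lambda$. By (3) and (4), there are $2^{o(n^*)}$ classes.

By RSK and Young's rule, a class has at most $m_{\lambda j}m_{\lambda j'}$ members. For the largest class, one of these two factors is at least $2^{(\beta-o(1))n^*}$. Step 2 bounds $b(\lambda)$ for this class. ∎

### B.3 Proof of Theorem 2

**Part 1.** Take $M=N$. Every array with $X,Y\le N$ has probability at least $e^{-2tN}/Z$. By (5), $R\le2^{(2+o(1))n^*}$.

The direct sum of the blocks reproduces the equivariant machine with the same angles. By (1), (4) and the Cauchy–Schwarz inequality, its width is
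$$
\sum_\lambda m_\lambda\le\sqrt{\nu R}\le2^{(1+o(1))n^*}.
$$

**Part 2.** Choose $\beta\in(\gamma,1)$ with $\alpha<\sqrt{1-\beta^{3/2}/2}$, and take $\lambda$ from Lemma 3. Put $d=\lfloor2^{\gamma n^*}\rfloor$, and choose $w$ with $4Kd\le2^w<8Kd$.

Since $w=(\gamma+o(1))n^*$, the orbit supplied by Lemma 3 can serve as the home of $\lambda$. By Lemma 2 with $N_0=b(\lambda)$, the representation $\lambda$ occurs in at least $P(N-b(\lambda))$ orbits. By (3), this number exceeds $K^\alpha+2$ for large $N$.

Apart from the home, use one of these orbits as $O_*$ and the others as the $j_i$. Proposition 1 with $\Lambda=\{\lambda\}$ completes the proof. ∎

## C Lower Bounds at Constant Error

### C.1 Two Lemmas

**Lemma 4 (Embedding).** *Fix $0<\beta<1$ and $0<\alpha<\sqrt{1-\beta^{3/2}}$. Let $N$ be large and $D\ge N$. Every machine on $\beta n^*$ qubits with $k\le K^\alpha$ outcomes has the same outputs as an equivariant machine with the same number of angles, once its outcomes are identified with $k$ orbits.*

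*Proof.* Choose $\beta'\in(\beta,1)$ with $\alpha<\sqrt{1-\beta'^{3/2}}$, and put $N_0=\lfloor\beta'^{3/2}N\rfloor$. Apply Lemma 3 at resolution $N_0$ with a parameter in $(\beta/\beta',1)$, and then apply Lemma 2. By (3), some $\lambda$ has multiplicity at least $2^{\beta n^*(N)}$ in each of $k$ orbits, which we number $1,\dots,k$.

Choose isometries $J_j$ from the register of the given machine into $\mathcal M_{\lambda j}$. Put all the weight on block $\lambda$, and run the machine in the range of $J_1$. Finish with a unitary of $\mathcal M_\lambda$ that extends the isometry
$$
J_1v\mapsto\sum_jJ_j\sqrt{E_j}\,v .
$$
Measuring the orbit then implements the POVM $(E_j)$. ∎

Any machine that $\varepsilon$-reproduces the embedded machine also $\varepsilon$-reproduces the original one, after its other $K-k$ outcomes are merged into the first. This holds because merging outcomes does not increase $\mathrm{TV}$.

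**Lemma 5 (Robust lookup).** *For every $\varepsilon<1$ there are $c,C'>0$ with the following property. If $k$ is large and $2^w\ge C'd^2\ln(kd)$, there is a machine on $w$ qubits with $w$ angles and $k$ outcomes such that every machine of width $d$ that $\varepsilon$-reproduces it has more than $ck/\ln k$ angles.*

*Proof.* **Step 1: A random table.** Put $\eta=(1-\varepsilon)/4$ and $r=\lfloor\eta k\rfloor$. For each $a\in\{0,1\}^w$ independently, let $\mu_a$ be the empirical distribution of $r$ independent uniform outcomes.

The machine applies one $X$-rotation to each qubit of $|0\rangle$. It then measures $E_j=\sum_a\mu_a(j)|a\rangle\langle a|$. Its outputs include every $\mu_a$.

Fix a distribution $q$, and let $j_1,\dots,j_r$ be the samples that define $\mu_a$. Then
$$
1-\mathrm{TV}(\mu_a,q)=\sum_j\min(\mu_a(j),q(j))\le\sum_{i=1}^r\min(1/r,\,q(j_i)).
$$
The summands on the right are independent and lie in $[0,1/r]$. Their total mean is at most $r/k\le\eta$. Hoeffding's inequality gives
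$$
\Pr[\mathrm{TV}(\mu_a,q)\le1-2\eta]\le e^{-2\eta^2r}. \tag{7}
$$

**Step 2: A net of machines.** Put $p=\lfloor ck/\ln k\rfloor\le k$. A machine of width $d$ with $p$ angles consists of at most $4k$ matrices, whose entries have modulus at most one.

Suppose that the corresponding entries of two such machines differ by at most $\delta$. Write $e^{-i\theta A/2}=\cos(\theta/2)I-i\sin(\theta/2)A$ and replace the matrices one at a time. This shows that the two outputs at any common $\theta$ differ by $O(kd^2\delta)$ in $\mathrm{TV}$.

Choose one machine from each occupied cell of a grid whose mesh is a small multiple of $\eta/(kd^2)$. This gives $\exp(O_\eta(kd^2\ln(kd)))$ representatives. Every machine is within $\eta$ of a representative, uniformly in $\theta$.

Rounding the angles modulo $2\pi$ to mesh $\eta/k$ changes an output by at most $\eta$. Each representative has at most $(7k/\eta)^p$ rounded outputs.

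**Step 3: The union bound.** Suppose that some machine of width $d$ with $p$ angles $\varepsilon$-reproduces the table. Then one representative has, for every $a$, a rounded output within $\varepsilon+2\eta=1-2\eta$ of $\mu_a$.

By (7) and independence, for a fixed representative and small enough $c$, this has probability at most
$$
\big((7k/\eta)^pe^{-2\eta^2r}\big)^{2^w}\le e^{-\eta^2r2^w}.
$$
For large enough $C'$, the sum over all representatives is below one. ∎

### C.2 Proof of Theorem 3

**Part 1.** Choose $\beta\in(2\gamma,1)$ and $\alpha'$ with $\alpha<\alpha'<\sqrt{1-\beta^{3/2}}$. Put
$$
w=\lfloor\beta n^*\rfloor,\qquad d=\lfloor2^{\gamma n^*}\rfloor,\qquad k=\lfloor K^{\alpha'}\rfloor .
$$
For large $N$, Lemma 5 applies and $ck/\ln k\ge K^\alpha$. Embed the resulting machine by Lemma 4.

**Part 2.** Choose $\beta\in(\gamma,1)$, $\tau\in(\gamma/\beta,1)$ and an integer $\ell$ with $\tau^\ell<1/3$. Set $\varepsilon=1/(2\ell)$.

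Suppose, for a contradiction, that for some $C$ and all large $N$, every equivariant machine with $p\ge1$ angles is $\varepsilon$-reproduced on $\gamma n^*$ qubits with at most $(Np)^C$ angles. We first deduce the following statement about arbitrary machines.

> For all large $n$, every machine on $n$ qubits with $p\ge1$ angles and at most $2^{\sqrt n}$ outcomes is $\varepsilon$-reproduced on $\tau n$ qubits with at most $(n^2p)^C$ angles.

Take the least $N$ with $\beta n^*(N)\ge n$. For large $n$ we have $N\le n^2$ and $\gamma n^*(N)\le\tau n$. Lemma 4 accommodates $2^{\Omega(\sqrt N)}=2^{\Omega(n^{3/4})}$ outcomes. So we may embed the machine, apply the supposition and merge the extra outcomes. This proves the statement.

Now let $w$ be large. Take the machine of Lemma 5 with error $1/2$, $d=\lfloor2^{w/3}\rfloor$ and $k=\lfloor2^{w^{1/3}}\rfloor$. Apply the statement $\ell$ times, with $n=w,\tau w,\dots,\tau^{\ell-1}w$.

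The errors add. The resulting machine is on $w/3$ qubits, has $w^{O(1)}$ angles and $\frac12$-reproduces the original one. Lemma 5 requires more than $ck/\ln k$ angles, which is superpolynomial in $w$. This is a contradiction. ∎

## D The Two-Angle Obstruction

*Proof of Theorem 4(1).* With one angle, each output probability is a nonnegative trigonometric polynomial of degree at most one. By the Fejér–Riesz theorem,
$$
q_\theta(j)=|u_j+e^{i\theta}v_j|^2
$$
for some $u,v\in\mathbb C^K$. These probabilities sum to one for all $\theta$, so $u\perp v$ and $\|u+v\|=1$.

Take the input $u+v$ and the involution that equals $-1$ on the span of $v$ and $+1$ on its orthogonal complement. ∎

For part 2 we use Bertini's theorem in the following form (Jouanolou, 1983, Théorème 6.3).

> Let $\mathcal V$ be a smooth irreducible complex variety, and let $(\xi_1,\xi_2):\mathcal V\to\mathbb C^2$ be a dominant morphism. For all $(b,c)$ in a nonempty Zariski-open subset of $\mathbb C^2$, the divisor $1+b\xi_1+c\xi_2=0$ on $\mathcal V$ is nonempty, irreducible and reduced.

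Suppose that $\mathcal V,\xi_1,\xi_2$ are defined over a countable field $F\subset\mathbb C$. Then the conclusion holds for every pair $(b,c)$ that is algebraically independent over $F$. Indeed, the open set contains one such pair, and the automorphisms of $\mathbb C$ over $F$ permute these pairs transitively while preserving the conclusion.

*Proof of Theorem 4(2).* **Step 1: The family.** At most one orbit of $Q$ is a single point. The other $k\ge K-1$ orbits each contain both the trivial representation and the standard representation $(D-1,1)$.

Choose real numbers $b_j,c_j$ for $1\le j\le k$ as follows:

- Take $(b_1,c_1)=(\frac14,0)$ and $(b_2,c_2)=(0,\frac14)$.
- For $3\le j<k$, take $b_j,c_j$ of modulus below $1/(4k)$, with all $2(k-3)$ numbers algebraically independent over $\mathbb Q$.
- Determine $b_k,c_k$ by $\sum_jb_j=\sum_jc_j=0$.

All these numbers have modulus at most $\frac12$. The construction of part 1 realizes $(1+2b_j\cos\theta_1)/k$ in the trivial block and $(1+2c_j\cos\theta_2)/k$ in the standard block. Their equal mixture is an equivariant machine with outputs
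$$
q_\theta(j)=\frac{1+b_j\cos\theta_1+c_j\cos\theta_2}{k}.
$$

**Step 2: A variety defined by few numbers.** Suppose that an orbit machine with angles $\phi_1,\dots,\phi_p$ reproduces this family. Use the coordinates $x_l=\cos\phi_l$ and $y_l=\sin\phi_l$ on the torus. Let $g_j$ be $k$ times the probability of outcome $j$.

Each $g_j$ lies in the space of functions that are affine in every pair $(x_l,y_l)$. This space has dimension $H=3^p$. Since the input is pure and the measurement has rank one, we also have $g_j=u_j^2+v_j^2$ on the torus, for real polynomials $u_j,v_j$.

Put
$$
\xi_1=4(g_1-1),\qquad\xi_2=4(g_2-1),\qquad r_j=g_j-1-b_j\xi_1-c_j\xi_2 .
$$
Let $\mathcal Y$ be the common zero set of the $r_j$ on the real torus. By reproduction, the image of $\mathcal Y$ under $(\xi_1,\xi_2)$ contains $[-1,1]^2$.

At most $H$ of the $r_j$ span all of them. So $\mathcal Y$, $\xi_1$ and $\xi_2$ are defined by at most $H(H+2)$ real numbers. Let $F$ be the field of all reals algebraic over these numbers. It is countable and real closed.

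By the Tarski–Seidenberg principle, every rational box that meets $\mathcal Y$ contains a point of $\mathcal Y$ with coordinates in $F$. Hence each irreducible component of the complex Zariski closure of $\mathcal Y$ is the closure of its $F$-points, and so is defined over $F$. One component dominates the plane. Let $\mathcal V$ be its smooth locus.

**Step 3: A parity contradiction.** Suppose that $k-3>H(H+2)$. Then some pair $(b_j,c_j)$ with $3\le j<k$ is algebraically independent over $F$. Otherwise, comparing transcendence degrees would give $2(k-3)\le H(H+2)+(k-3)$.

For this $j$, the divisor $\mathcal Z=\{1+b_j\xi_1+c_j\xi_2=0\}$ on $\mathcal V$ is nonempty, irreducible and reduced. It is invariant under complex conjugation, because all the data are real. The identity
$$
1+b_j\xi_1+c_j\xi_2=(u_j+iv_j)(u_j-iv_j)
$$
holds on $\mathcal Y$, and hence on $\mathcal V$.

By irreducibility, one factor on the right vanishes on $\mathcal Z$. By conjugation, so does the other. The left side therefore vanishes to order at least two along $\mathcal Z$, which contradicts reducedness.

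Thus $k-3\le H(H+2)$. It follows that $3^p=H\ge\sqrt{k-2}-1\ge\sqrt{K-3}-1$. ∎
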